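# Unsupervised ground metric learning in nearly linear time with evolving forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised ground metric learning seeks a metric on the samples of a dataset and a metric on its features, each of which is the transport distance induced by the other. Wasserstein singular vectors (WSVs) are expensive to compute. Their tree-based variant, Tree-WSV, costs cubic time per iteration, fits only linearly many of its quadratically many equations, and has no convergence guarantee. We show that the Tree-WSV equations can be unsolvable for every pair of trees. However, they always have an exact solution on forests, given by a quasi-stationary distribution of the evolving set process of the data. This leads to a randomised algorithm that, on any non-negative matrix $X$ of rank at least two, satisfies all the pairwise equations to accuracy $\varepsilon$ in time $\mathcal O(\mathrm{nnz}(X)\varepsilon^{-4})$, up to logarithmic factors. It needs no regularisation, initial tree or spectral gap. We also prove that the learned metrics ignore noise of small operator norm. In a block model of single-cell data, their average silhouette width tends to 1 with logarithmically many detected genes per cell. That of the full WSVs tends to 0 over almost the whole sparse regime.

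## 1 Introduction

Clustering unlabelled data requires a distance between samples. When the samples are histograms, optimal transport supplies one, provided that we already have a distance between features, or *ground metric*. Huizing et al. (2022) turn this circularity into a definition. Two cells are close if they express nearby genes, and two genes are close if they are expressed in nearby cells. The resulting fixed points are the Wasserstein singular vectors (WSVs).

To make this affordable, Düsterwald et al. (2024) place the samples on one tree and the features on another, where transport has a closed form. Their method, Tree-WSV, raises three questions. Can its equations be satisfied for all pairs, and on which trees? Can a solution be found quickly and provably? And why should a tree method ever cluster better than the method it approximates? On one of their datasets it has an average silhouette width of 0.602, against 0.256 for entropic WSV.

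We approach all three through one observation. An edge of a gene tree cuts off a set $S$ of genes. Its contribution to the distance between two cells is the difference between the fractions of their expression that lie in $S$. This contribution is already a tree metric on cells, namely the path obtained by sorting the cells by that fraction. If we allow a collection of trees, nothing needs to be fitted. The update of both topology and weights becomes a linear map, and this map is the transition matrix of a well-known Markov chain on sets.

### 1.1 Previous and related work

Throughout, $X\in\mathbb R_+^{n\times m}$ has rank at least two, positive row sums $r_i$ and positive column sums $r'_k$. The normalised rows $a_i$ (samples) form a stochastic $n\times m$ matrix $A$. The normalised columns $b_k$ (features) form a stochastic $m\times n$ matrix $B$. We write $\mu(S)=\sum_{x\in S}\mu(x)$. The second largest singular value of $\mathrm{diag}(r)^{-1/2}X\,\mathrm{diag}(r')^{-1/2}$ is denoted by $\sigma\in(0,1]$.

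**Wasserstein singular vectors:** Let $\mathcal W_d$ be the 1-Wasserstein distance with ground metric $d$. WSVs are metrics $d_A$ on samples and $d_B$ on features such that
$$\lambda_A d_A(i,j)=\mathcal W_{d_B}(a_i,a_j)+\tau\|d_B\|_\infty\|a_i-a_j\|_1,\tag{1}$$
and symmetrically for $d_B$. Here $\tau\ge0$, and we take the regularising norm to be $\ell_1$. Huizing et al. (2022) prove existence for $\tau>0$ and convergence of power iterations for large $\tau$. Even with entropic smoothing, an iteration costs order $n^2m^2$. Auffenberg et al. (2025) prove convergence of deterministic and stochastic iterations under contraction conditions. Völlering (2017) studies the same fixed points for Markov chains.

**Tree-Wasserstein distance and forests:** A *split* is an unordered partition $\{S,S^c\}$ into two non-empty sets. We denote it by either side. Each edge of a tree defines a split of the points on the tree. By a *forest* we mean a collection of weighted trees, each carrying all the points. We record only the total weight $w_S\ge0$ of each split. Every non-negative vector $w$ arises in this way, since a single split is a tree. For points $x,y$ and a vector $\mu$ with zero sum, put
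$$d_w(x,y)=\sum_S w_S|1_S(x)-1_S(y)|,\qquad \|\mu\|_w=\sum_Sw_S|\mu(S)|.$$
Then $d_w$ is the sum of the tree metrics. Likewise $\|\mu-\nu\|_w$ is the sum of the tree-Wasserstein distances, that is, the tree-sliced distance of Le et al. (2019). Integrating $d_w$ against a transport plan gives
$$\|\mu-\nu\|_w\le\mathcal W_{d_w}(\mu,\nu).\tag{2}$$
Equality holds for a single tree (Le et al., 2019).

**Tree-WSV:** In this notation, the equations of Düsterwald et al. (2024, Proposition 2.1) are
$$\lambda\, d_{w_A}(i,j)=\|a_i-a_j\|_{w_B},\qquad \lambda\, d_{w_B}(k,l)=\|b_k-b_l\|_{w_A}\qquad\text{for all }i,j,k,l.\tag{3}$$
We have rescaled $w_A$ so that the two singular values agree. They fix two trees and fit $\mathcal O(n+m)$ of these equations, at cost $\mathcal O(n^3+m^3+mn)$ per iteration. The trees are then rebuilt heuristically. Lin et al. (2025) also alternate between a sample tree and a feature tree, and study the limit points of a regularised scheme. Neither work bounds the number of iterations or proves that clusters are recovered.

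**Evolving sets and sparsified iterations:** The evolving set process is due to Morris and Peres (2005), and is closely related to a dual chain of Diaconis and Fill (1990). We use the square-root volume potential of Morris and Peres. Andersen and Peres (2009) exploited the locality of the process for graph partitioning. Decomposing a line metric into level sets is classical (Deza and Laurent, 1997). Randomly sparsifying power iterates is also an established idea (Lim and Weare, 2017; Hajlasz et al., 2026). To our knowledge, evolving sets have not previously been connected to ground metric learning.

### 1.2 Contributions

We call our method Forest-WSV. We show that:

- Single trees can fail to solve (3), even approximately (Proposition 2.1). Forests always solve it exactly, with a singular value equal to $\sigma$ up to a logarithmic factor (Theorem 2.3).
- On every dataset, all the equations (3) can be solved to accuracy $\varepsilon$ in time nearly linear in the number of non-zero entries (Theorem 2.4).
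- The output approximately solves the equations of the *noiseless* data whenever the noise is small in operator norm and the noiseless rows and columns are spread out (Theorem 2.5).
- Forest-WSV recovers planted cell types at sequencing depths where the full WSVs have vanishing silhouette width (Theorem 4.1 and Proposition 4.2).

## 2 Unsupervised ground metric learning with forests

Fix positive probability vectors on the samples and on the features, both denoted by $\omega$. The mean distance of a forest is
$$\langle w\rangle=\mathbb E_{x,y\sim\omega}\,d_w(x,y)=2\sum_Sw_S\,\omega(S)\omega(S^c).$$
An **$\varepsilon$-solution** consists of non-zero forests $w_A,w_B$ and $\lambda>0$ such that, for every pair $i,j$,
$$\Big|\tfrac1\lambda\|a_i-a_j\|_{w_B}-d_{w_A}(i,j)\Big|\le\varepsilon\big(d_{w_A}(i,j)+\langle w_A\rangle\big),\tag{4}$$
and symmetrically for every pair $k,l$. In particular, the relative residual in the usual maximum norm is at most $2\varepsilon$.

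### 2.1 A single pair of trees is not enough

**Proposition 2.1.** *Let $\omega$ be uniform. There are $\varepsilon_0>0$ and a non-empty open set of positive $6\times3$ matrices for which no pair of trees, of any topologies and non-negative weights, is an $\varepsilon_0$-solution.*

**Proof:** *Appendix A.* ∎

The existence argument of Düsterwald et al. (2024) concerns only the equations in their basis set. Proposition 2.1 shows that no rule for rebuilding two trees can satisfy all the equations in general.

### 2.2 Exact solutions exist on forests

Let $e_S$ be the forest with unit weight on the split $S$. Set $e_S=0$ if $S$ is empty or the whole set. Define linear maps between feature forests and sample forests by
$$P_Ae_S=\int_0^1e_{\{i:\,a_i(S)>u\}}\,du,\qquad P_Be_T=\int_0^1e_{\{k:\,b_k(T)>u\}}\,du.$$
The forest $P_Ae_S$ is the sorted path described in the introduction. Drawing $u$ uniformly gives one step of the evolving set process for the random walk on the bipartite graph of $X$. The process is killed when the set becomes trivial.

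**Lemma 2.2.** *For every feature forest $w$ and every zero-sum vector $\mu$ on samples,*
$$d_{P_Aw}(i,j)=\|a_i-a_j\|_w,\qquad \|\mu\|_{P_Aw}\ge\|A^\top\mu\|_w.$$
*The symmetric statements hold for $P_B$.*

**Proof:** By linearity we may take $w=e_S$. Let $f=A1_S$. The level set $\{f>u\}$ separates $i$ and $j$ on an interval of length $|f(i)-f(j)|$. Also, $\int_0^1|\mu(\{f>u\})|\,du\ge|\mu^\top f|=|(A^\top\mu)(S)|$. ∎

**Theorem 2.3.** *Let $\lambda^2$ be the spectral radius of $P_BP_A$. Then*
$$\sigma\le\lambda\le\sigma\Big(6+2\sqrt{\log(2/\sigma^2)}\Big).$$
*There are non-zero forests with $P_Aw_B=\lambda w_A$ and $P_Bw_A=\lambda w_B$, and they solve (3) exactly. For Lebesgue-almost every $X$, both $d_{w_A}$ and $d_{w_B}$ are positive off the diagonal.*

**Proof:** *Appendix B.* ∎

After normalisation, $w_B$ is a quasi-stationary distribution of the evolving set process observed at even times.

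### 2.3 Solutions can be computed in nearly linear time

The matrix $P_BP_A$ is exponentially large, and it need not be symmetric or irreducible or have a spectral gap. We deal with its size by randomly thinning each iterate. Many splits may survive, but only if most of them are small, and small splits are cheap to update. We deal with its spectrum by averaging. We wait until the growth rate of the iterates stops increasing, and average them over an exponential window around that time.

For the statistical results we need one more property of the output. Define the *fragmentation*
$$M(w)=\sum_Sw_S\sqrt{\omega(S)\omega(S^c)}\ \ge\ \langle w\rangle.$$
It is much larger than $\langle w\rangle$ when the distances come from very small sets. We call $(w_A,w_B,\lambda)$ **coarse** if
$$\lambda M(w_A)\le2M(P_Aw_B),\qquad\lambda M(w_B)\le2M(P_Bw_A).\tag{5}$$
The exact solutions of Theorem 2.3 are coarse.

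Let $\mathrm{nnz}(x)$ count the non-zero entries in row or column $x$, and put $N=\max_x\mathrm{nnz}(x)/\omega(x)$. Choosing $\omega(x)\propto\mathrm{nnz}(x)$ gives $N=\mathrm{nnz}(X)$. Uniform $\omega$ gives $N\le nm$. In Algorithm 1, objects with an even index $t$ live on features and those with an odd index live on samples. We write $P$ for whichever of $P_A,P_B$ applies.

---

**Algorithm 1: Unsupervised ground metric learning with forests (Forest-WSV)**

**Input:** $X$, $\omega$ and $\varepsilon\in(0,1)$. Set $\delta=\varepsilon/25$ and $R_t=30\delta^{-2}\log(N(t+2))$. Let $L$ be the least even integer with $L\ge5\delta^{-1}\log(N/\delta)$.

1. **Initialise.** Draw $\mu_L(2),\dots,\mu_L(m)$ independently and uniformly from $[-1,1]$. Choose $\mu_L(1)$ so that $\mu_L$ sums to zero. For $t=L-1,\dots,0$, let $\mu_t=A^\top\mu_{t+1}$ if $t$ is even, and $\mu_t=B^\top\mu_{t+1}$ if $t$ is odd. Set $w^0=e_{\{\mu_0>0\}}$.

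2. **Evolve and thin.** For $t=0,1,\dots$, write $y=Pw^t$ as a list of splits $T$ with positive weights $y_T$, allowing repeats. Keep each entry independently with probability
$$p_T=\min\Big\{1,\ R_t\,y_T\Big(\frac1{\langle y\rangle}+\frac{|\mu_{t+1}(T)|}{\|\mu_{t+1}\|_y}\Big)\Big\}.$$
Omit the second fraction if $t\ge L$ or its denominator vanishes. The kept entries, with weights $y_T/p_T$, form $w^{t+1}$.

3. **Stop.** Let $\rho_s=\big(\langle w^{sL}\rangle/\langle w^{(s-1)L}\rangle\big)^{1/L}$. End Step 2 on finding the first $s\ge1$ with $\rho_{s+1}\le e^\delta\rho_s$. Set $\lambda=\rho_s$ and $t_*=sL$.

4. **Average.** Let $z_t=\lambda^{t_*-t}e^{-2\delta|t-t_*|}$. Summing over $t_*-L\le t<t_*+L$, return $\lambda$ and
$$w_A=\sum_{t\text{ odd}}z_tw^t,\qquad w_B=\sum_{t\text{ even}}z_tw^t.$$

---

**Theorem 2.4.** *Let $\ell=\log(N/(\varepsilon\sigma))$. For every $X$, with probability at least $1-N^{-2}$, Algorithm 1 stops after $\mathcal O(N\varepsilon^{-4}\ell^4)$ arithmetic operations and returns a coarse $\varepsilon$-solution with $\lambda\ge(1-\varepsilon)\sigma$. The returned splits, listed explicitly, have total size $\mathcal O(N\varepsilon^{-3}\ell^2)$.*

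**Proof:** *Appendix C.* ∎

For count data, some $2\times2$ minor of $X$ is a non-zero integer. Hence $\sigma\ge(\sum_{i,k}X_{ik})^{-2}$, and $\log(1/\sigma)$ is at most logarithmic in the total count. On sparse data the running time is asymptotically smaller than the number of equations being solved.

### 2.4 The learned metrics ignore noise of small operator norm

Let $\bar A,\bar B$ be stochastic matrices with rows $\bar a_i,\bar b_k$, which we regard as the noiseless data. For some $0<\eta\le1\le K$ and $\beta\ge0$, assume the following.

- **(N1)** $A-\bar A$ and $B-\bar B$ have norm at most $\eta$ between the spaces $L^2(\omega)$, and at most $K$ between the spaces $L^1(\omega)$.
- **(N2)** $|\bar a_i(k)-\bar a_j(k)|\le\beta\omega(k)$ and $|\bar b_k(i)-\bar b_l(i)|\le\beta\omega(i)$ for all indices.

Put $\psi=\eta\big(6+2\sqrt{\log(K/\eta^2)}\big)$.

**Theorem 2.5.** *Assume (N1) and (N2). Every coarse $\varepsilon$-solution with $\lambda\ge4\psi$ satisfies*
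$$\mathbb E_{i,j\sim\omega}\Big|d_{w_A}(i,j)-\tfrac1\lambda\|\bar a_i-\bar a_j\|_{w_B}\Big|\le\Big(2\varepsilon+\frac{3\eta\beta}{\lambda^2}\Big)\big(\langle w_A\rangle+\langle w_B\rangle\big),$$
*and symmetrically for the features.*

**Proof:** *Appendix D.* ∎

The hypotheses allow every row $a_i$ to be at total variation distance $1-o(1)$ from $\bar a_i$, as happens in sparse count data. No independence between the forests and the noise is required.

## 3 Results on the toy dataset

By (2), a forest solution is in general only a subsolution of the full WSV equations. We show that nothing need be lost on the square, unimodal version of the torus dataset of Huizing et al. (2022).

**Proposition 3.1.** *Let $X_{ik}=h(|i-k|)$, where $|i-k|$ is the cyclic distance on $\mathbb Z/n\mathbb Z$ and $h\ge0$ is non-increasing and non-constant on the possible distances. Then (3) has an exact solution, supported on arcs, whose distances are positive off the diagonal and solve (1) with $\tau=0$.*

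**Proof:** *Appendix E.* ∎

The proof uses the classical reflection coupling, which Völlering (2017) applies to the nearest-neighbour walk.

## 4 Results on a model of sparse genomics data

### 4.1 Dataset construction

The cells belong to $q\ge2$ types with positive proportions $\alpha_c$. The genes belong to $q'\ge2$ modules with positive proportions $\alpha'_e$. Let $H\in[-\frac12,\frac12]^{q\times q'}$ satisfy $\sum_c\alpha_cH_{ce}=0$ for all $e$ and $\sum_e\alpha'_eH_{ce}=0$ for all $c$. For a cell $i$ of type $c$ and a gene $k$ in module $e$, draw independently
$$X_{ik}\sim\mathrm{Bernoulli}\Big(\frac Dm(1+\theta H_{ce})\Big).$$
The depth $D\le m/2$ is the expected number of detected genes per cell, and $\theta\in(0,1]$ is the signal strength. Both may vary with $n$. The matrix $H$, the proportions and the ratio $n/m$ are fixed, and constants may depend on them.

We assume that
$$\gamma=\min_{c\ne c'}\ \min_{\emptyset\ne E\subsetneq[q']}\Big|\sum_{e\in E}\alpha'_e(H_{ce}-H_{c'e})\Big|>0.$$
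This excludes only finitely many hyperplanes of matrices $H$. It holds for every non-zero $H$ when $q=q'=2$.

For a cell $i$, let $u_i$ be its mean distance to the other cells of its type. Let $v_i$ be the smallest of its mean distances to another type. The average silhouette width (ASW) is the mean of $(v_i-u_i)/\max(u_i,v_i)$, with $0/0=0$.

### 4.2 Cell-type clustering

**Theorem 4.1.** *There is a constant $C$ such that the following holds whenever $D\ge C\log n$ and $\theta^2D\ge C\log D$. Run Algorithm 1 with uniform $\omega$ and $\varepsilon\le\frac12$. With probability $1-\mathcal O(1/n)$, it takes time $\mathcal O(nD\varepsilon^{-4}\log^4(n/\varepsilon))$ and*
$$\mathrm{ASW}(d_{w_A})\ge1-C\Big(\varepsilon+\frac1{\theta\sqrt D}\Big).$$

**Proof:** *Appendix F.* ∎

The algorithm is not told the number of types. The laws of a row under two different types have Kullback–Leibler divergence $\mathcal O(\theta^2D)$. Classifying a cell from its row with vanishing error therefore requires $\theta^2D\to\infty$, even if the modules are known. Our signal condition matches this up to the factor $\log D$. Spectral clustering also succeeds at such depths (Lei and Rinaldo, 2015). What is new is that a self-consistent transport metric does so. The full WSVs behave quite differently.

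**Proposition 4.2.** *Suppose that $D/\log^2n\to\infty$ and $D\log n/n\to0$. With probability tending to one, every solution of (1) that is positive off the diagonal has $\mathrm{ASW}(d_A)=o(1)$, uniformly in $\tau\ge0$ and $\theta$.*

**Proof:** *Appendix G.* ∎

By the equality case of (2), this also applies to any exact solution of (3) on two trees with positive edge weights. In this regime the rows are almost disjoint, as are the columns, so even two star trees nearly solve (3). Condition (5) is what excludes such uninformative solutions.

## 5 Conclusions and perspectives

Allowing forests turns the Tree-WSV equations into a linear problem about evolving sets. This problem is always solvable, can be solved to any fixed accuracy in nearly linear time, and yields clustering guarantees that the full WSVs lack. Tree-based distances can therefore have a statistical advantage as well as a computational one.

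Our results have limits. Theorem 2.4 bounds the residual in (3). It does not assert uniqueness, closeness to the dominant solution, or a small residual in (1). We have not optimised the constants or the dependence on $\varepsilon$, and we have not tested the algorithm on real data. These are natural directions for further work.

## A Proof of Proposition 2.1

Let $X^0$ have rows
$$(4,1,1),\quad(2,8,2),\quad(3,3,12),\quad(0,1,1),\quad(1,0,1),\quad(1,1,0).$$
Its column sums are $11,14,17$. For $k=1,2,3$, we have $a_k=\frac13\mathbf 1+x_k$ and $a_{k+3}=\frac13\mathbf 1-x_k$, where $x_k$ equals $\frac13$ in coordinate $k$ and $-\frac16$ elsewhere.

Suppose the proposition fails. Then there are positive matrices tending to $X^0$ that have tree $\varepsilon$-solutions with $\varepsilon\to0$. Normalise each tree to total weight one, which replaces $\lambda$ by two values $\lambda_A,\lambda_B$. The mean distances are now at least $1/6$ and the transport distances are at most $1$. Averaging (4) thus shows that $\lambda_A,\lambda_B$ are bounded. There are finitely many systems of splits, so a subsequence converges to non-zero trees satisfying, for $X^0$,
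$$\lambda_Ad_{w_A}(i,j)=\|a_i-a_j\|_{w_B},\qquad\lambda_Bd_{w_B}(k,l)=\|b_k-b_l\|_{w_A},\qquad\lambda_A,\lambda_B\ge0.$$

Every split of three features isolates one of them, so $\|x\|:=\|x\|_{w_B}=\sum_hw_h|x(h)|$. No coordinate of $x_1$ vanishes, and hence $\lambda_A>0$. Every tree metric satisfies the four-point inequality (Buneman, 1974)
$$d(p,p')+d(s,s')\le\max\{d(p,s)+d(p',s'),\ d(p,s')+d(p',s)\}.$$
For $k\ne l$, applying it to the samples $k,k+3,l,l+3$ gives
$$\|x_k\|+\|x_l\|\le\max\{\|x_k-x_l\|,\|x_k+x_l\|\}.$$
Thus $x_k(h)x_l(h)$ has the same sign for all $h$ with $w_h>0$. This product is negative for $h\in\{k,l\}$ and positive for the third feature. As $k,l$ are arbitrary, exactly one weight $w_h$ is positive.

Let $k,l$ be the other two features. Then $d_{w_B}(k,l)=0$. Since $w_A$ is a tree, it follows that $\mathcal W_{d_{w_A}}(b_k,b_l)=0$. Sample $h$ is the unique maximiser of $a_i(h)$, so it is at positive distance from all other samples. Therefore $b_k(h)=b_l(h)$. But $X^0_{hk}=X^0_{hl}>0$ and the two column sums differ, a contradiction. ∎

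## B Proof of Theorem 2.3

We first prove a lemma that is also used for Theorem 2.5.

**Lemma B.1.** *Under (N1) and (N2), every feature forest $w$ satisfies*
$$\|\bar a_i-\bar a_j\|_w\le\beta\langle w\rangle,\tag{6}$$
$$\mathbb E_{i,j\sim\omega}\big|\|a_i-a_j\|_w-\|\bar a_i-\bar a_j\|_w\big|\le\sqrt2\,\eta M(w),\tag{7}$$
$$M(P_Aw)\le\psi M(w)+\tfrac\beta2\langle w\rangle.\tag{8}$$
*The symmetric statements hold for sample forests.*

**Proof:** By linearity and the triangle inequality, it suffices to take $w=e_S$ with $p=\omega(S)\le\frac12$. Write $\varphi(p)=\sqrt{p(1-p)}$. By (N2),
$$|\bar a_i(S)-\bar a_j(S)|\le\beta p\le2\beta p(1-p),$$
which is (6).

Let $g=(A-\bar A)1_S=(A-\bar A)(1_S-p\mathbf 1)$. Then $|g|\le1$, $\mathbb E|g|\le Kp$ and $\mathbb Eg^2\le\eta^2\varphi(p)^2$. The left side of (7) is at most $\mathbb E|g(i)-g(j)|\le\sqrt{2\mathbb Eg^2}$, which proves (7).

For a function $f$ on samples, define
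$$J(f)=\int_{\mathbb R}\varphi\big(\omega(\{f>u\})\big)\,du.$$
Since $\varphi$ is concave, $T\mapsto\varphi(\omega(T))$ is submodular. It vanishes on the two trivial sets, and $J$ is its Lovász extension. The Lovász extension of a submodular function is convex and positively homogeneous (Lovász, 1983), hence subadditive. Therefore
$$M(P_Ae_S)=J(A1_S)\le J(\bar A1_S)+J(g).$$
We have $\varphi\le\frac12$, and the range of $\bar A1_S$ has length at most $\beta\langle e_S\rangle$. So the first term is at most $\frac\beta2\langle e_S\rangle$.

For the second term, let $G(u)=\omega(\{|g|>u\})$, so that $J(g)\le2\int_0^1\sqrt{G(u)}\,du$. Split the integral at $u_0=\eta^2/K$. Markov's inequality gives
$$\int_0^{u_0}\sqrt{G(u)}\,du\le\int_0^{u_0}\sqrt{Kp/u}\,du=2\eta\sqrt p.$$
Since $\int_0^\infty uG(u)\,du=\frac12\mathbb Eg^2$, Cauchy–Schwarz gives
$$\int_{u_0}^1\sqrt{G(u)}\,du\le\eta\sqrt{p/2}\,\sqrt{\log(1/u_0)}.$$
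Using $\sqrt p\le\sqrt2\,\varphi(p)$, we obtain $J(g)\le\psi\varphi(p)$. This proves (8). ∎

**Lower bound:** The matrix $BA$ is self-adjoint for the weights $r'$. It has an eigenvector $v$, orthogonal to the constants, with eigenvalue $\sigma^2$. The vector $\mu(k)=r'_kv(k)$ has zero sum and satisfies $(BA)^\top\mu=\sigma^2\mu$. Choose $S$ with $\mu(S)\ne0$. Lemma 2.2 gives
$$\|\mu\|_{(P_BP_A)^te_S}\ge\sigma^{2t}|\mu(S)|\qquad\text{for all }t.\tag{9}$$
Hence $\lambda\ge\sigma>0$.

**Existence:** By the Perron–Frobenius theorem, the non-negative matrix $P_BP_A$ has a non-negative eigenvector $w_B$ with eigenvalue $\lambda^2$. Set $w_A=P_Aw_B/\lambda$. Then $P_Bw_A=\lambda w_B$, and Lemma 2.2 gives (3).

**Upper bound:** Apply (8) with $\omega$ proportional to $r$ and $r'$, and with every row of $\bar A$ and $\bar B$ equal to the appropriate $\omega$. Then (N1) and (N2) hold with $\eta=\sigma$, $K=2$ and $\beta=0$. We get $\lambda M(w_A)\le\psi M(w_B)$ and $\lambda M(w_B)\le\psi M(w_A)$, so $\lambda\le\psi$.

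**Positivity:** Outside finitely many proper algebraic sets of matrices, $a_i(S)\ne a_j(S)$ for all $i\ne j$ and all splits $S$, and likewise for the features. The right sides of (3) are then positive off the diagonal. ∎

## C Proof of Theorem 2.4

We have $n,m\le\mathrm{nnz}(X)\le N$ and $\omega(x)\ge1/N$. Write $|w|=\sum_Sw_S$ and $\omega_*(S)=\min\{\omega(S),\omega(S^c)\}$. Since $2\omega(S)\omega(S^c)\ge\omega_*(S)\ge1/N$,
$$\langle w\rangle\le\max d_w\le|w|\le N\langle w\rangle.\tag{10}$$
A *test* $F$ is either $M$ or one of the functionals $w\mapsto d_w(x,y)$. Each test is linear, with coefficients in $[0,1]$. Put $F^+(w)=F(w)+\langle w\rangle$.

**Step 1: thinning preserves every test.** We use Bernstein's inequality in the following form. Suppose that independent variables take values in $[0,h]$ and that their sum has mean at most $V$. Then the sum deviates from its mean by more than $\delta V$ with probability at most $2\exp(-3\delta^2V/(8h))$.

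Condition on the history up to $y=Pw^t$, and consider these events:

- **(a)** $|F(w^{t+1})-F(y)|\le\delta F^+(y)$ for every test $F$.
- **(b)** $\|\mu_{t+1}\|_{w^{t+1}}\ge(1-\delta)\|\mu_{t+1}\|_y$, if $t<L$.
- **(c)** The sum of $\omega_*(T)$ over the kept entries is at most $2R_t$.

All are trivial if $y=0$, and (b) is trivial if $\|\mu_{t+1}\|_y=0$. Thinning is unbiased, and entries with $p_T=1$ cause no error. For (a), apply Bernstein's inequality to the other entries with $h=\langle y\rangle/R_t$ and $V=F^+(y)$. For (b), use $V=\|\mu_{t+1}\|_y$ and $h=V/R_t$. For (c), the bound $\omega_*(T)\le\min\{2\omega(T)\omega(T^c),\frac12\}$ shows that the mean is at most $\frac32R_t$. Use $V=2R_t$ and $h=\frac12$.

In each case $V/h\ge R_t$, so each inequality fails with probability at most $2(N(t+2))^{-11}$. There are at most $2N^2$ inequalities per step. Summing over all $t$, the total failure probability is at most $N^{-9}$. From now on, assume that they all hold.

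Averaging (a) over pairs gives $|\langle w^{t+1}\rangle-\langle y\rangle|\le2\delta\langle y\rangle$. Hence $F^+(w^{t+1})\ge(1-3\delta)F^+(y)$, and
$$|F(w^{t+1})-F(Pw^t)|\le2\delta F^+(w^{t+1}).\tag{11}$$

**Step 2: the first growth rate is nearly $\sigma$ or larger.** Take a non-constant $v$ with $BAv=\sigma^2v$, scaled so that $\max_k|v(k)-v(1)|=1$. Then
$$\mu_L^\top v=\sum_{k\ge2}\mu_L(k)\big(v(k)-v(1)\big)$$
has an independent summand that is uniform on $[-1,1]$. So $|\mu_L^\top v|\ge N^{-3}$, except with probability at most $N^{-3}$. Assume this event too. The total failure probability is at most $N^{-3}+N^{-9}\le N^{-2}$.

Since $\mu_0^\top=\mu_L^\top(BA)^{L/2}$ and $\mu_0$ has zero sum,
$$2\|\mu_0\|_{w^0}=\|\mu_0\|_1\ge|\mu_0^\top v|\ge\sigma^LN^{-3}.$$
Lemma 2.2 and (b) give $\|\mu_L\|_{w^L}\ge(1-\delta)^L\|\mu_0\|_{w^0}$. On the other hand, (10) gives $\|\mu_L\|_{w^L}\le m|w^L|\le N^2\langle w^L\rangle$. As $\langle w^0\rangle\le\frac12$,
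$$\rho_1\ge(1-\delta)\sigma N^{-5/L}\ge(1-2\delta)\sigma.$$

**Step 3: the algorithm stops early.** Lemma 2.2 and (2) imply $\max d_{Pw}\le\max d_w$. By (a), thinning increases this maximum by a factor of at most $1+2\delta$. With (10), we obtain $\rho_s^L\le N(1+2\delta)^L$, so $\rho_s\le e^{3\delta}$.

If the stopping rule fails at $1,\dots,s-1$, then $\rho_s\ge e^{(s-1)\delta}\rho_1>0$. In particular, $\rho_{s+1}$ is defined. The rule therefore succeeds at some $s=\mathcal O(\delta^{-1}\log(e/\sigma))$, and $\lambda\ge\rho_1\ge(1-\varepsilon)\sigma$. The number of steps is $(s+1)L=\mathcal O(\varepsilon^{-2}\ell^2)$. Both returned forests are non-zero, because $w^{t_*}\ne0$ and hence $w^{t_*-1}\ne0$.

**Step 4: the averages solve the equations.** We have $z_{t-1}/\lambda=e^{\pm2\delta}z_t$. Together with (11), this gives
$$\big|\lambda^{-1}z_{t-1}F(Pw^{t-1})-z_tF(w^t)\big|\le\big(2\delta e^{2\delta}+e^{2\delta}-1\big)z_tF^+(w^t)\le5\delta z_tF^+(w^t).\tag{12}$$
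As $t$ runs over the odd times in the window, $t-1$ runs over exactly the even ones. Summing (12) yields
$$|\lambda^{-1}F(P_Aw_B)-F(w_A)|\le5\delta F^+(w_A).\tag{13}$$

On the feature side there are two boundary terms. The definition of $\lambda$ and the stopping rule give
$$z_{t_*-L}\langle w^{t_*-L}\rangle=e^{-2\delta L}\langle w^{t_*}\rangle,\qquad z_{t_*+L}\langle w^{t_*+L}\rangle\le e^{-\delta L}\langle w^{t_*}\rangle.$$
Also $\langle w^{t_*}\rangle\le\langle w_B\rangle$, since $z_{t_*}=1$. Sum (12) over even $t$ from $t_*-L+2$ to $t_*+L$, and use $F(w)\le N\langle w\rangle$. We obtain
$$\begin{aligned}|\lambda^{-1}F(P_Bw_A)-F(w_B)|&\le5\delta F^+(w_B)+z_{t_*-L}F(w^{t_*-L})+(1+5\delta)z_{t_*+L}F^+(w^{t_*+L})\\&\le5\delta F^+(w_B)+4Ne^{-\delta L}\langle w_B\rangle\\&\le6\delta F^+(w_B).\end{aligned}\tag{14}$$
For the pair tests, Lemma 2.2 turns (13) and (14) into (4). For $F=M$, they give (5), because $M^+\le2M$ and $12\delta\le\frac12$.

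**Step 5: computational complexity.** Store each split by a side $S$ with $\omega(S)\le\frac12$. Consider a step from features to samples, the other direction being symmetric. The columns in $S$ contain at most $N\omega(S)$ non-zero entries. So $f=A1_S$ can be computed on its support, and sorted, in time $\mathcal O(N\omega(S)\log N)$.

The level sets of $f$ are prefixes of the sorted support. Their weights are $w_S$ times the gaps between consecutive values, including the last gap to zero. Their masses under $\omega$ and $\mu_{t+1}$ are prefix sums. Thus all the probabilities $p_T$ can be found without writing out the level sets.

Writing the lighter side of a kept split $T$ costs $\mathcal O(N\omega_*(T))$. If that side is the complement of a prefix, we also need the zero set of $f$. We list it at most once per parent $S$, in time $\mathcal O(n)$. In this case $n$ is at most the size of the support of $f$ plus the size of the set being written, so this cost is already covered.

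By (c), a step costs $\mathcal O(NR_t\log N)$ and produces lists of total size $\mathcal O(NR_t)$. By Step 3, $R_t=\mathcal O(\varepsilon^{-2}\ell)$ throughout. There are $\mathcal O(\varepsilon^{-2}\ell^2)$ steps, and $2L=\mathcal O(\varepsilon^{-1}\ell)$ iterates are returned. Both complexity bounds follow. ∎

## D Proof of Theorem 2.5

Put $\nu=\langle w_A\rangle+\langle w_B\rangle$ and $M_0=M(w_A)+M(w_B)$. Add the two inequalities (5) and apply (8) to get
$$\lambda M_0\le2\psi M_0+\beta\nu.$$
Since $\lambda\ge4\psi$, we have $M_0\le2\beta\nu/\lambda$. By (4) and (7), the expectation in the theorem is at most
$$2\varepsilon\langle w_A\rangle+\frac{\sqrt2\,\eta}{\lambda}M(w_B)\le\Big(2\varepsilon+\frac{2\sqrt2\,\eta\beta}{\lambda^2}\Big)\nu.$$
The feature bound is symmetric. ∎

## E Proof of Proposition 3.1

Here $A=B$ and $P_A=P_B=P$. Fix $i\ne j$ and consider the reflection $x\mapsto x'=i+j-x$ of the circle $\mathbb R/n\mathbb Z$. Its two fixed points bound a closed half-circle $U$ containing $i$, which consists of the points at least as close to $i$ as to $j$. For $x,z\in U$ we have $|x-z|\le|x'-z|$. Hence $\Delta=a_i-a_j$ is non-negative on $U$, and $\Delta(k')=-\Delta(k)$. For any set $S$,
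$$\Delta(S)=\sum_{k\in U}\Delta(k)\big(1_S(k)-1_S(k')\big).$$

Let $S$ be an arc with centre $z$. All the summands are non-negative if $z\in U$, and non-positive otherwise. This has two consequences. First, $a_i(S)$ is a non-increasing function of $|i-z|$, so $Pe_S$ is supported on arcs. Second, every forest $w$ supported on arcs satisfies
$$\|a_i-a_j\|_w=\sum_{k\in U}\Delta(k)\,d_w(k,k').$$
The right side is the cost of the plan that leaves common mass in place and moves the excess at $k$ to $k'$. So equality holds in (2) for every pair of rows.

The map $P$ preserves the cone of rotation-invariant forests supported on arcs. In the basis of rotation orbits, it acts there as a non-negative matrix. The cone contains the star tree, so this matrix is not nilpotent, by (9) applied to a singleton. It therefore has a non-negative eigenvector $w$ with a positive eigenvalue. The choice $w_A=w_B=w$ solves (3), and hence (1) with $\tau=0$.

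Finally, if $d_w(k,l)=0$, then every arc in the support of $w$ is invariant under rotation by $k-l$. This forces $k=l$. ∎

## F Proof of Theorem 4.1

**Concentration:** We use Theorem 5.2 of Lei and Rinaldo (2015). Consider a random graph on $p$ vertices with independent edges, each of probability at most $d/p$, where $d\ge c_0\log p$. Its adjacency matrix is within $C(c_0)\sqrt d$ of its mean in operator norm, with probability at least $1-1/p$.

Let $\bar X=\mathbb EX$. Apply this result to the bipartite graph of $X$, and apply Chernoff's bound to the degrees. With probability $1-\mathcal O(1/n)$, we have $\|X-\bar X\|=\mathcal O(\sqrt D)$, and all row and column sums lie within a factor $1\pm\frac14$ of their means $D$ and $Dn/m$. We work on this event, on which $N=\mathcal O(nD)$.

Let $\bar A,\bar B$ be the normalisations of $\bar X$. They satisfy (N2) with $\beta=\theta$. We have
$$A-\bar A=\mathrm{diag}(r)^{-1}\big[(X-\bar X)+\mathrm{diag}(D\mathbf 1-r)\bar A\big].$$
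Each row of $\bar A$ has Euclidean norm at most $3/(2\sqrt m)$, and $\|D\mathbf 1-r\|_2\le\sqrt m\,\|X-\bar X\|$. So the second term in brackets has Frobenius norm $\mathcal O(\sqrt D)$. The column sums of $A$ and $\bar A$ are $\mathcal O(1)$. The same arguments apply to $B$. Thus (N1) holds with $\eta$ of order $D^{-1/2}$ and $K=\mathcal O(1)$, which gives $\psi=\mathcal O(\sqrt{\log D/D})$.

Let $h=\|\mathrm{diag}(\alpha)^{1/2}H\,\mathrm{diag}(\alpha')^{1/2}\|\in(0,\frac12]$. Since $H$ is centred, the second singular value of $\bar X$ is $h\theta D\sqrt{n/m}$. Weyl's inequality and the degree bounds give
$$\tfrac45h\theta-\mathcal O(D^{-1/2})\le\sigma\le\tfrac43h\theta+\mathcal O(D^{-1/2}).\tag{15}$$
For large $C$, Theorem 2.4 now gives the stated running time and a coarse $\varepsilon$-solution with $\lambda\ge h\theta/4\ge4\psi$.

Put $\nu=\langle w_A\rangle+\langle w_B\rangle$. Theorem 2.5 bounds both mean errors by $\xi\nu$, where $\xi=\mathcal O(\varepsilon+1/(\theta\sqrt D))$. We may assume that $\xi$ is below any fixed constant, since otherwise the conclusion is trivial for large $C$.

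**The two forests have comparable scales:** Theorem 2.5 and (6) give
$$\langle w_A\rangle\le\frac\theta\lambda\langle w_B\rangle+\xi\nu,\qquad\langle w_B\rangle\le\frac\theta\lambda\langle w_A\rangle+\xi\nu.$$
Adding these gives $\lambda\le2\theta$. The first inequality and $\theta/\lambda\le4/h$ give $\langle w_B\rangle\ge c_1\nu$ for a constant $c_1>0$.

**Feature splits nearly respect the modules:** For a split $S$, let $f_e$ be the fraction of module $e$ that lies in $S$. Let $S^\circ$ be the union of the modules with $f_e>\frac12$, and put
$$\mathrm{err}(S)=\omega(S\triangle S^\circ)\le\sum_e2\alpha'_ef_e(1-f_e).$$
Genes in the same module have the same $\bar b_k$. Restricting the feature bound of Theorem 2.5 to such pairs gives
$$\sum_Sw_{B,S}\sum_e2(\alpha'_e)^2f_e(1-f_e)\le\xi\nu.$$
Therefore $\sum_Sw_{B,S}\,\mathrm{err}(S)=\mathcal O(\xi\nu)$.

**Different types are far apart:** For cells $i,j$ of different types,
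$$|\bar a_i(S)-\bar a_j(S)|\ge2\theta\gamma\,\omega(S)\omega(S^c)-2\theta\,\mathrm{err}(S).$$
Indeed, if $S^\circ$ is non-trivial, the left side is at least $\theta\gamma-\theta\,\mathrm{err}(S)$. If $S^\circ$ is trivial, the right side is non-positive, because $\gamma\le1$.

Let $\bar d(i,j)=\|\bar a_i-\bar a_j\|_{w_B}/\lambda$. Summing over $S$ gives
$$\bar d(i,j)\ge\frac\theta\lambda\big(\gamma c_1-\mathcal O(\xi)\big)\nu\ge c_2\nu$$
between different types, for a constant $c_2>0$. Within a type, $\bar d=0$.

**Silhouettes:** Let $\xi_i=\nu^{-1}\mathbb E_j|d_{w_A}(i,j)-\bar d(i,j)|$, whose mean over $i$ is at most $\xi$. Each type contains a fixed fraction of the cells, so $u_i\le\mathcal O(\xi_i)\nu$ and $v_i\ge(c_2-\mathcal O(\xi_i))\nu$. If $\xi_i$ is below a small constant, the silhouette of $i$ equals $1-u_i/v_i\ge1-\mathcal O(\xi_i)$. Otherwise the same bound holds because every silhouette is at least $-1$. Averaging gives $\mathrm{ASW}\ge1-\mathcal O(\xi)$. ∎

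## G Proof of Proposition 4.2

Work on the concentration event of Appendix F. By (15), $\sigma\le\frac34$ for large $n$. By Chernoff's bound, with probability tending to one, any two rows or two columns share $\mathcal O(\log n+D^2/n)$ non-zero positions. All total variation distances between distinct samples, or distinct features, are then at least $1-\zeta$, where
$$\zeta=\mathcal O\big((\log n)/D+D/n\big)=o(1/\log n).$$

Scale $d_A$ and $d_B$ to have maximum 1. Let $s_A,s_B>0$ be their smallest off-diagonal entries. Bounding transport below by total variation, and above by the independent coupling, gives for $i\ne j$
$$(1-\zeta)(s_B+2\tau)\le\lambda_Ad_A(i,j)\le a_i^\top d_B\,a_j+2\tau\le1+2\tau.\tag{16}$$
The symmetric bounds also hold. In particular, $\lambda_A,\lambda_B\le1+2\tau$. Let $E_A=\mathbf 1\mathbf 1^\top-d_A\ge0$, and define $E_B$ likewise. We claim that the mean entry of $E_A$ is $o(1)$.

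**Case 1, $\tau\ge1/\log n$:** By (16), $1-s_A\le\zeta+(1-s_B)/(1+2\tau)$, and symmetrically. Hence $1-s_A\le\zeta(1+1/(2\tau))=o(1)$, which proves the claim.

**Case 2, $\tau<1/\log n$:** By (16), $\lambda_As_A\ge(1-\zeta)(1+2\tau)s_B$, and symmetrically. Multiplying gives $\lambda_A\lambda_B\ge(1-\zeta)^2(1+2\tau)^2$. So both singular values are at least $(1-2\zeta)(1+2\tau)$. The middle inequality in (16), which also holds on the diagonal, now gives entrywise
$$E_A\ge\frac{AE_BA^\top}{1+2\tau}-2\zeta,\qquad E_B\ge\frac{BE_AB^\top}{1+2\tau}-2\zeta.$$
With $Q=AB$, iteration yields
$$E_A\ge(1+2\tau)^{-2t}\,Q^tE_A(Q^t)^\top-4t\zeta.$$
The chain $Q$ is reversible with stationary law $\pi\propto r$, and $|Q^t(i,j)/\pi(j)-1|\le\sigma^{2t}/\min\pi$. For some $t=\mathcal O(\log n)$, all entries of $Q^t$ are therefore at least a positive constant times $1/n$. For this $t$ we also have $(1+2\tau)^{2t}=\mathcal O(1)$. Evaluating the last display at a pair where $E_A=0$ shows that the mean entry of $E_A$ is $\mathcal O(\zeta\log n)=o(1)$.

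In both cases, Markov's inequality shows that all but $o(n)$ cells have mean distance $1-o(1)$ to every type, including their own. Their silhouettes are $o(1)$, and hence so is the ASW. ∎
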